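# ON D.C. DECOMPOSITIONS WITH THE LEAST SINGULAR SETS IN TAME QUASIDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every locally Lipschitz tame (for example, semialgebraic or subanalytic) function on $R^n$ is shown to have a decomposition $f=g-h$ into convex functions, not necessarily tame, in which both $g$ and $h$ have the least possible sets of nondifferentiability. In particular, a tame function is lower-$C^1$ if and only if it is the sum of a convex function and a $C^1$ function, and a tame $C^1$ function is a difference of convex $C^1$ functions. Both statements fail without tameness. As applications, the scope of a test of Xia, Song and Zhang (2005) for upper semi-continuity of the Demyanov sum is determined for d.c. decompositions of tame subdifferentiable functions, and the Fritz John conditions of tame lower-$C^1$ programs with $C^1$ equality constraints are put in a convex form.

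**AMS Subject Classification:** 26B25, 49J52, 90C26, 14P10

**Key Words:** quasidifferentiable functions, Demyanov sum, d.c. decomposition, lower-$C^1$ functions, o-minimal structures

## 1. Introduction

The Lagrange multipliers of a quasidifferentiable program generally vary with the choice of supergradients, see for instance, Demyanov et al [6] and Dolgopolik [7]. Gao [9] removed this dependence by means of the Demyanov difference. Xia et al [18] derived Gao's rule from the upper semi-continuity of the Demyanov sum. They also proposed a test for this property: find an upper semi-continuous quasidifferential whose Demyanov sum equals its quasi-sum.

The test is valid for the quasidifferential $[\partial g,-\partial h]$ of a d.c. decomposition, i.e., $f=g-h$ with $g$ and $h$ convex, and it is passed wherever $h$ is differentiable. But adding one nonsmooth convex function to both $g$ and $h$ can spoil it. This raises the question of which singularities of $g$ and $h$ are forced by $f$, and whether all the others can be removed at once.

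Rockafellar [15] proved that a lower-$C^2$ function is locally a convex function minus a quadratic one. At the first order the general answer is negative. A lower-$C^1$ function, in the sense of Spingarn [16], need not be the sum of a convex and a $C^1$ function, see Cannarsa et al [4, Section 2.1]. Kopecká et al [11] and Pavlica [13] showed that a d.c. function can force singularities on $g$ and $h$ at points where it is itself strictly differentiable; the function in [13] is even $C^1$. For tame Lipschitz functions, Baier et al [2] constructed a directed subdifferential without using any d.c. structure.

In this paper the question is answered for all locally Lipschitz tame functions on $R^n$. Let $\nu_f(x)$ be the defect in Spingarn's strict submonotonicity at $x$, see (2.1). Every d.c. decomposition satisfies $\operatorname{diam}\partial g\ge\nu_{-f}$ and $\operatorname{diam}\partial h\ge\nu_f$. We construct one for which, on each compact set,
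$$\operatorname{diam}\partial g\le C\nu_{-f}^{1/(4n)},\qquad \operatorname{diam}\partial h\le C\nu_f^{1/(4n)} .$$
The existence of some d.c. decomposition is only an intermediate step, and by [13] it does not yield these bounds. We do not claim that $g$ and $h$ are tame, or that the exponent is the best one. For $n\ge4$ it cannot exceed $1/2$.

Section 2 constructs convex functions whose Hessians majorize the derivative of a bounded definable map. Section 3 treats $h$, and Section 4 contains the main theorem. The test of [18] is studied in Section 5, and the Fritz John and KKT conditions in Section 6.

## 2. Convex Majorants of Definable Derivatives

An o-minimal structure on the real field is fixed, and "definable" refers to it, see van den Dries et al [8]. The reader may read "semialgebraic" throughout. A function on $R^n$ is *tame* if its restriction to every ball is definable. A property holds at *generic* points if it holds outside a nowhere dense definable set; such a set has measure zero. Cell decomposition and definable choice are used freely. We write $B$ for the open unit ball, $t_+=\max\{t,0\}$, and "u.s.c." for "upper semi-continuous". Positive constants $C,c$ may change from line to line, and
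$$\theta:=1/(4n).$$

For a locally Lipschitz $f$, let $\partial f$ be the Clarke subdifferential. Put $\omega_f(x)=\operatorname{diam}\partial f(x)$ and
$$\nu_f(x)=\lim_{r\downarrow0}\ \sup\Big\{\frac{\langle u-v,z-y\rangle_+}{|z-y|}\ \Big|\ y\ne z\in B(x,r),\ u\in\partial f(y),\ v\in\partial f(z)\Big\}.\tag{2.1}$$
By Clarke [5, Theorem 2.5.1], it suffices in (2.1) to use gradients at the points of any set of full measure.

A function is *lower-$C^1$* if it is locally of the form $\max_{t\in T}F(x,t)$, with $T$ compact and $F,\nabla_xF$ jointly continuous. Spingarn [16] proved that a locally Lipschitz $f$ is lower-$C^1$ if and only if $\nu_f\equiv0$.

**Lemma 2.1.** *For locally Lipschitz functions the following hold.*

1. *$\nu_f(x)$ and $\omega_f(x)$ are u.s.c. in $x$ and subadditive in $f$. If $f$ is convex, $\nu_f=0$. On an open set, $f$ is $C^1$ if and only if $\omega_f=0$.*
2. *$\nu_f\le\omega_f\le\nu_f+\nu_{-f}$.*
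3. *If $\chi\ge0$ is $C^1$, then $\nu_{\chi f}=\chi\nu_f$ and $\omega_{\chi f}=\chi\omega_f$.*
4. *If $f=g-h$ near $x$ with $g,h$ convex, then $\nu_{-f}(x)\le\omega_g(x)$ and $\nu_f(x)\le\omega_h(x)$.*

*Proof.* Part (1) and the inequality $\nu_f\le\omega_f$ follow from the basic properties of $\partial f$, and they imply (4). For $u,u'\in\partial f(x)$, $|e|=1$ and $v\in\partial f(x+te)$, write $\langle u-u',e\rangle=\langle u-v,e\rangle+\langle v-u',e\rangle$. Letting $t\downarrow0$ completes (2). Finally, $(\chi-\chi(x))f$ is strictly differentiable at $x$, which gives (3). □

In the rest of this section the data may depend definably on parameters. *Bounds and constants are uniform in the parameters*, and the definable objects constructed depend definably on them.

**Lemma 2.2.** ([8]; Kurdyka et al [12, Section 1])

1. *A bounded definable function has variation at most $C$ on every line.*
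2. *A nowhere dense definable subset of $R^n$ is covered by at most $C$ graphs of definable $C$-Lipschitz functions $R^{n-1}\to R$, each taken in suitable orthonormal coordinates.*

Part (1) follows from the uniform monotonicity theorem. Part (2) is the L-regular decomposition with parameters, followed by McShane's extension formula.

Two further standard facts are needed. For a matrix $M$ put $[M]=(M^TM)^{1/2}$. Since the square root is operator monotone, positive semidefinite matrices $P,Q$ satisfy
$$|Pe|\le|Qe|\ \text{ for all }e\quad\Longrightarrow\quad P\le Q.\tag{2.2}$$

For a nowhere dense definable set $Z$ with unit normal $\mathbf n$, let $\mu_Z$ be the matrix measure $\mathbf n\otimes\mathbf n\,\mathcal H^{n-1}$ on $Z$. Let $F$ be locally Lipschitz with $\nabla F$ of locally bounded variation. By Ambrosio et al [1, Theorem 3.77], the restriction of the distributional Hessian $D^2F$ to $Z$ is
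$$D^2F|_Z=\big(F'(z;\mathbf n)+F'(z;-\mathbf n)\big)\,\mu_Z.\tag{2.3}$$
This applies to convex functions and, by Lemma 2.2(1), to definable Lipschitz functions. The pointwise Hessian is denoted by $\nabla^2F$.

The next proof uses the device of selecting points where a derivative is nearly maximal. It is taken from the Yomdin-Gromov parametrization, see Gromov [10].

**Lemma 2.3.** *Let $S\subseteq R^n\times R^m$ be definable, with bounded projection to $R^m$. There is a bounded definable map $V$ on $R^n$ with the following property. For generic $z$, every $p$ with $(z,p)\in S$ and every $e\in R^n$, there is a $C^1$ curve $p(t)$, defined near $t=0$, such that*
$$p(0)=p,\qquad (z+te,p(t))\in S,\qquad |p'(0)|\le|DV(z)e|.$$

*Proof.* Take a $C^1$ cell decomposition compatible with $S$, with the parameters as the first variables. For generic $z$, the cell $\Sigma$ containing $(z,p)$ projects submersively onto an open cell of $R^n$. Hence
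$$N_{z,p}(e)=\min\{|q|\mid (e,q)\in T_{(z,p)}\Sigma\}$$
is a seminorm, and a curve as above exists with $|p'(0)|=N_{z,p}(e)$. If $s$ is a definable selection of $S$, its graph generically lies locally in one cell. So
$$N_{z,s(z)}(e)\le|Ds(z)e|\quad\text{for generic }z.\tag{2.4}$$

For generic $z$ the seminorms $N_{z,p}$ are bounded in $p$. Otherwise there are an open cube, a coordinate vector $e_i$ and a definable family of selections $s_K$, $K>0$, with $N_{z,s_K(z)}(e_i)\ge K$ on the cube. Then $|\partial_is_K|\ge K$ almost everywhere on it, contrary to Lemma 2.2(1).

Thus the set $\Xi_z$ of all $\xi$ such that $|\langle\xi,\cdot\rangle|\le N_{z,p}$ for some $p$ is bounded. Let $d$ be the dimension of its span. Choose definably $\xi_1,\dots,\xi_d\in\Xi_z$ spanning at least half of the supremal $d$-volume, and put $\xi_i=0$ for $d<i\le n$. Let $s_i(z)$ be a definably chosen value of $p$ corresponding to $\xi_i$.

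By Cramer's rule, each $\xi\in\Xi_z$ is a combination of the $\xi_i$ with coefficients of modulus at most $2$. By (2.4),
$$N_{z,p}(e)\le2\sum_i|\langle\xi_i,e\rangle|\le2\sum_i|Ds_i(z)e|.$$
Take $V=2\sqrt n\,(s_1,\dots,s_n)$, extended by zero. □

A matrix measure $\mu$ is called *dominated* if $\mu\le D^2G$ on $B$ for a convex $C$-Lipschitz function $G$. Such a $G$ extends to $R^n$ with the same properties. For a fixed $C$ the dominated measures form a convex set, which is closed under distributional limits by the Arzelà-Ascoli theorem. It is therefore closed under averaging.

**Lemma 2.4.**

1. *If $Z$ is definable and nowhere dense, $\mu_Z$ is dominated.*
2. *If $U$ is a bounded definable map, $[DU]\,dz$ is dominated.*
3. *If $\phi$ is definable and $C$-Lipschitz, $D^2\phi$ and $-D^2\phi$ are dominated by one function.*

*Proof.* In each dimension, (3) follows from (1), (2) and (2.3), because $\pm\nabla^2\phi\le[\nabla^2\phi]$. We prove (1) and (2) by induction on $n$, the case $n=0$ being trivial. Write $z=(x,y)\in R^{n-1}\times R$.

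For (1), Lemma 2.2(2) allows us to assume that $Z$ is the graph of a definable $C$-Lipschitz $\phi(x)$. By induction there is a convex $C$-Lipschitz $\psi$ with $\psi\pm\phi$ convex on the unit ball of $R^{n-1}$. Then
$$G=|y-\phi(x)|+\psi(x)=\max\{y-\phi+\psi,\ -y+\phi+\psi\}$$
is convex on $B$. At almost all points of $Z\cap B$ one has $G'(z;\mathbf n)+G'(z;-\mathbf n)\ge2$, so (2.3) gives (1).

Let $v$ be a bounded definable function, and $O$ the open set where $v$ is $C^1$ and $\nabla v\ne0$. On $O$ the coarea formula reads
$$\frac{\nabla v\otimes\nabla v}{|\nabla v|}\,dz=\int_{-C}^{C}\mu_{O\cap\{v=s\}}\,ds.\tag{2.5}$$
This measure is dominated, by (1) with $s$ as an additional parameter.

For (2), divide the points where $DU\neq0$ into finitely many sets, according to which entry of $DU$ has the largest modulus. It suffices to treat one of these sets. Let the entry be $\partial_nv$, where $v$ is a component of $U$.

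Apply Lemma 2.3, in dimension $n-1$, to $\{(x,(y,U(x,y)))\mid |y|<1\}$. For generic $z\in B$ and each $e=(e',e_n)$, it gives a number $\tau$ with $|DU(z)(e',\tau)|\le|DV(x)e'|$. Moreover,
$$|e_n-\tau|\,|\partial_nU|\le C|e_n-\tau|\,|\partial_nv|\le C\big(|\langle\nabla v,e\rangle|+|DV(x)e'|\big).$$
Hence $|DUe|\le C|\Lambda Te|$, where
$$Te=\big(e',\langle\nabla v,e\rangle/|\nabla v|\big),\qquad \Lambda=[DV]\oplus|\nabla v|,\qquad \|T^{-1}\|\le C.$$
By (2.2), $(T^{-1})^T[DU]T^{-1}\le C\Lambda$, that is,
$$[DU]\le C\big([DV(x)]\oplus0\big)+C\,\frac{\nabla v\otimes\nabla v}{|\nabla v|}.$$
The first term is dominated by induction, and the second by (2.5). □

The next lemma removes the singularities of the majorant outside a prescribed closed set. Functions of a symmetric matrix, such as $\min\{A,c\}$, are defined through its eigenvalues.

**Lemma 2.5.** *Let $U$ be bounded, $Z$ nowhere dense and $r:R^n\to[0,1]$ 1-Lipschitz, all definable. There is a convex function $G$ on $R^n$, the sum of $C|z|^2$ and a $C$-Lipschitz function, such that*

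1. *$G$ is $C^2$ on $\{r>0\}$, and $\|\nabla^2G\|\le C/r^2$ there;*
2. *$\nabla^2G\ge\min\{[DU],1/r\}$ at generic points of $B\cap\{r>0\}$;*
3. *$D^2G\ge\mu_{Z\cap\{r=0\}}$ on $B$.*

*Proof.* Let $V$ be given by Lemma 2.3 for the set
$$\{(y,(w,U(y+r(y)^2w)))\mid |w|\le1\},$$
and put $W(y)=(y,V(y))$ on $2B$. Fix $z\in B$ with $r(z)>0$ at which $U$ is differentiable, and let $P=\min\{[DU(z)],1/r(z)\}$.

Let $y$ be a generic point of $B(z,r(z)^2/4)$. Then $3r(z)/4\le r(y)\le5r(z)/4$, so $z=y+r(y)^2w$ with $|w|\le1$. For each $e$, Lemma 2.3 gives a curve $z(t)=y+te+r(y+te)^2w(t)$ through $z$ with
$$|DU(z)z'(0)|\le|DV(y)e|,\qquad |z'(0)-e|\le2r(y)|e|+r(y)^2|DV(y)e|.$$
It follows that
$$|Pe|\le|DU(z)z'(0)|+|z'(0)-e|/r(z)\le C|DW(y)e|.$$
By (2.2) and Lemma 2.4, rescaled to $2B$, there is a convex $L$-Lipschitz function $G_0$ on $R^n$, with $L\le C$, such that $D^2G_0\ge\mu_Z$ on $B$ and, for every such $z$,
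$$D^2G_0\ge P\,dy\quad\text{on }B(z,r(z)^2/4).\tag{2.6}$$

Let $\Delta$ be the regularized distance in $R^{n+1}$ to the epigraph of $r$, see Stein [17, Chapter VI, Theorem 2]. For small $c$, the function $\sigma=c\Delta(\cdot,0)^2$ is smooth on $\{r>0\}$, its gradient is 1-Lipschitz and bounded by $1$, and $r^2/C\le\sigma\le r^2/8$. With an even smooth probability density $\rho$ supported in $B$, define
$$(\mathcal MF)(y)=\int F(y+\sigma(y)w)\rho(w)\,dw,\qquad G=\mathcal MG_0+\tfrac12(L+2)|\cdot|^2.$$
If $F$ is convex and $L$-Lipschitz, then $F(y+\sigma(y)w)+L|y|^2/2$ is convex for $|w|\le1$, as one sees by writing $F$ as a supremum of affine functions. So $G$ is convex. Also, $\mathcal MG_0$ is $2L$-Lipschitz. Differentiating the kernel twice, after subtracting a constant from $G_0$, gives $\|\nabla^2\mathcal MG_0\|\le C/\sigma$. This is (1).

For (2), let $q(y)=\frac12\langle P(y-z),y-z\rangle$. On the ball in (2.6), $G_0-q$ is convex and $(L+1)$-Lipschitz. Thus $\nabla^2\mathcal M(G_0-q)(z)\ge-(L+1)I$. Further, $\mathcal Mq=q+c_P\sigma^2$ with $0\le c_P\le1/(2r(z))$, so $\nabla^2\mathcal Mq(z)\ge P-I$. Adding these inequalities gives (2).

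If $r(z)=0$, then $|\mathcal MG_0-G_0|\le L\sigma=O(|\cdot-z|^2)$. So $G$ and $G_0$ have the same density in (2.3) at $z$, and (3) holds. □

## 3. On the Differentiability of the Concave Part

Let $f\neq0$ be definable and $\frac12$-Lipschitz, with compact support in $B$. Let $Z$ be a closed nowhere dense definable set outside which $f$ is $C^2$. Off $Z$, put $u=\nabla f$ and $H=\nabla^2f$. For $r>0$ define
$$\nu(z,r)=\sup_{y\ne y',\ y,y'\notin Z}\frac{\langle u(y)-u(y'),y'-y\rangle_+}{|y'-y|}\ \min\Big\{1,\frac r{\max\{|y-z|,|y'-z|\}}\Big\}.$$
This function is definable, and $0<\nu\le1$ because $f$ is not convex. It is nondecreasing in $r$, the quotient $\nu(z,r)/r$ is nonincreasing in $r$, and
$$\nu(z_1,r)\le\nu(z,r+|z-z_1|),\qquad \nu(z,0+)=\nu_f(z).\tag{3.1}$$

The modulus $\nu$ only controls differences of gradients. The following lemma turns it into a pointwise bound on the Hessian.

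**Lemma 3.1.** *There is a bounded definable map $U$ such that, at generic $z\in B$, the matrices $A=[DU(z)]$ and $H=H(z)$ satisfy $A\ge I$ and*
$$|Ha|\le|Aa|,\qquad -\langle Ha,a\rangle\le C|Aa|\,\nu(z,1/|Aa|)^{1/2}\qquad\text{for all }|a|=1.$$

*Proof.* For distinct $z,y\notin Z$ write $\ell=|y-z|$, $e=(y-z)/\ell$ and $b=u(y)-u(z)$. For $|a|=1$ and $0<\delta\le1$ put
$$\Phi(z,y,a,\delta)=-\langle b,e\rangle-\delta|b|-2\delta|e-a|-2(\nu(z,\ell)-\delta^2)_+,$$
$$m(z,a,\delta)=\sup_y\Phi(z,y,a,\delta)_+.$$
Since $-\langle b,e\rangle\le\nu(z,\ell)\le\delta^2+(\nu(z,\ell)-\delta^2)_+$, the inequality $\Phi\ge0$ implies
$$\Phi\le\delta^2,\qquad |b|\le\delta,\qquad |e-a|\le\delta/2,\qquad \nu(z,\ell)\le2\delta^2.\tag{3.2}$$
We estimate the growth of $m$ in the direction $-a$ from both sides.

*Step 1.* By (3.2), $|\partial_\delta\Phi|\le6\delta$ where $\Phi>0$. Hence $m/\delta$ is bounded, and $C$-Lipschitz in $(a,\delta)$. Apply Lemma 2.3 to its graph $\{(z,(a,\delta,m/\delta))\}$. Along the resulting curve, $a$, $\delta$ and $m/\delta$ have initial speed at most $|DV(z)a|$. Returning to fixed $(a,\delta)$ by the Lipschitz property, we obtain for generic $z$ and all $(a,\delta)$
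$$\limsup_{t\downarrow0}\frac{m(z-ta,a,\delta)-m(z,a,\delta)}t\le C\delta|DV(z)a|.\tag{3.3}$$

*Step 2.* Fix such a $z$, a unit vector $a$ and $r>0$. Let $\delta=\nu(z,2r)^{1/2}$ and $z_s=z-sa$. Suppose that
$$0<\kappa<-\langle Ha,a\rangle-2\delta|Ha|-8\delta^2/r.$$
We claim that for all small $t\in(0,r)$,
$$m(z_t,a,\delta)\ge m(z,a,\delta)+\kappa t.\tag{3.4}$$

*Case 1.* If $m(z,a,\delta)=0$, take $y=z$. By (3.1) the last term of $\Phi(z_t,z,a,\delta)$ vanishes. So this quantity equals $t(-\langle Ha,a\rangle-\delta|Ha|)+o(t)$, and (3.4) follows.

*Case 2.* Otherwise, take any $y$ with $\Phi(z,y,a,\delta)>0$ and put $\phi(s)=\Phi(z_s,y,a,\delta)$ for $0\le s\le t$. By (3.2), $y\ne z_s$, and $\phi$ is Lipschitz. At almost every $s$ with $\phi(s)>0$, the quantities $b,e,\ell$ formed at $z_s$ satisfy
$$b'=H(z_s)a,\qquad e'=\frac{a-\langle a,e\rangle e}{\ell},\qquad |e-a|'=-\cos(\vartheta/2)|e'|\le-\tfrac12|e'|,$$
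where $\vartheta$ is the angle between $e$ and $a$. As $|b|\le\delta$, this gives
$$-\langle b,e'\rangle-2\delta|e-a|'\ge0.$$

The last term of $\Phi$ vanishes while $\ell<r$, by (3.1). When $\ell\ge r$, (3.1) and the monotonicity of $\nu(z,r)/r$ show that the derivative of $\nu(z_s,\ell)$ has modulus at most $2\nu(z_s,\ell)/\ell\le4\delta^2/r$. Consequently,
$$\phi'(s)\ge-\langle H(z_s)a,a\rangle-2\delta|H(z_s)a|-8\delta^2/r\ge\kappa,$$
provided that $t$ is small, independently of $y$. So $\phi$ stays positive and $\phi(t)\ge\phi(0)+\kappa t$. The supremum over $y$ gives (3.4).

*Step 3.* From (3.3) and (3.4),
$$-\langle Ha,a\rangle\le2\delta|Ha|+8\delta^2/r+C\delta|DV(z)a|.$$
Let $U(z)=(z,u(z),V(z))$ on $B\setminus Z$ and $U=0$ elsewhere, and take $r=1/(2|Aa|)$. □

The bound just obtained is not a quadratic form in $a$. It is converted into one by grouping the eigenvalues of $A$.

**Lemma 3.2.** *Let $H$ be symmetric and $A$ positive definite, of order $n$. Let $\eta:(0,\infty)\to(0,1]$ be nonincreasing, with $\lambda\eta(\lambda)^{2n}$ nondecreasing, and let $K\ge0$. If*
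$$|Ha|\le|Aa|,\qquad-\langle Ha,a\rangle\le K|Aa|\,\eta(|Aa|)^{2n}\qquad\text{for all }|a|=1,$$
*then $H\ge-(K+n)A\eta(A)$.*

*Proof.* Use an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Put $\eta_i=\eta(\lambda_i)$ and $\varphi_i=\lambda_i\eta_i$. Both $\varphi_i$ and $\lambda_i/\eta_i$ are nondecreasing in $i$. Divide $\{1,\dots,n\}$ into blocks by cutting after each $j$ with $\varphi_{j+1}\ge\lambda_j/\eta_j$.

If $i<k$ lie in different blocks, then $H_{ik}^2\le\lambda_i^2\le\varphi_i\varphi_k$. These entries together contribute at least $-n\sum_i\varphi_ie_i^2$ to $\langle He,e\rangle$.

In a block $\{s,\dots,t\}$, consecutive eigenvalues have ratio at most $\eta_t^{-2}$. So $\lambda_t\le\lambda_s\eta_t^{-2(n-1)}$. For a unit vector $a$ supported in the block,
$$-\langle Ha,a\rangle\le K\lambda_t\eta_t^{2n}\le K\varphi_s\le K\sum_i\varphi_ia_i^2.$$
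Adding the contributions proves the lemma. □

**Theorem 3.1.** *Let $f$ be a definable Lipschitz function with compact support. There is a convex $h$ on $R^n$ such that $f+h$ is convex and $\omega_h\le C\nu_f^\theta$. If $f$ is semialgebraic and $\nu_f\equiv0$, then $\nabla h$ can be taken locally Hölder continuous.*

*Proof.* By scaling, assume that $f$ is as above. For $\varepsilon>0$ put
$$r_\varepsilon(z)=\sup\big(\{0\}\cup\{r\in(0,1]\mid\nu(z,r)\le\varepsilon\}\big).$$
By (3.1), this is a definable family of 1-Lipschitz functions. Moreover, $r_\varepsilon>0$ where $\nu_f<\varepsilon$, in particular off $Z$, and $r_\varepsilon=0$ where $\nu_f>\varepsilon$.

Apply Lemma 2.5 to $Z$, $r_\varepsilon$ and the map $U$ of Lemma 3.1. For $\varepsilon=2^{-j}$, write $r_j$ for $r_\varepsilon$ and $G_j$ for the resulting function, normalized by $G_j(0)=0$. The constants do not depend on $j$. Define
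$$h=K\sum_{j\ge1}2^{-j\theta}G_j,$$
where $K$ is large. The series converges in the Lipschitz norm on every ball. Since $\omega_{G_j}\le C$, and $\omega_{G_j}(x)=0$ when $2^{-j}>\nu_f(x)$, one has $\omega_h\le C\nu_f^\theta$.

It remains to show that $D^2(f+h)\ge0$ on $B$. At generic $z$, Lemmas 3.1 and 3.2 give
$$H\ge-CA\eta(A),\qquad \eta(\lambda)=\nu(z,1/\lambda)^\theta.$$
For an eigenvalue $\lambda$ of $A$, choose $j\ge1$ with $2^{-j}<\nu(z,1/\lambda)\le2^{1-j}$. Then $\lambda\le1/r_j(z)$. Therefore, almost everywhere,
$$A\eta(A)\le2\sum_j2^{-j\theta}\min\{A,1/r_j\}\le2\sum_j2^{-j\theta}\nabla^2G_j.$$
So $D^2(f+h)\ge0$ off $Z$ when $K$ is large.

On $Z$, Lebourg's mean value theorem gives $f'(z;\mathbf n)+f'(z;-\mathbf n)\ge-\nu_f(z)$. If $2^{-j}<\nu_f(z)\le2^{1-j}$, then $r_j(z)=0$. By (2.3) and Lemma 2.5(3), $D^2(f+h)\ge0$ on $Z$ when $K\ge2$. Hence $f+h$ is convex.

Finally, let $f$ be semialgebraic with $\nu_f\equiv0$, and work in the semialgebraic structure. By compactness of the support, $\sup_z\nu(z,r)\to0$ as $r\to0$. Being semialgebraic, this supremum is at most $Cr^\gamma$ for some $\gamma>0$. Thus $r_j\ge c2^{-j/\gamma}$, and Lemma 2.5(1) gives
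$$|\nabla h(x)-\nabla h(y)|\le C|x-y|+C\sum_j2^{-j\theta}\min\{1,4^{j/\gamma}|x-y|\}.$$
This is a local Hölder estimate. □

## 4. Decompositions with the Least Singular Sets

Theorem 3.1 controls $h$, but it may give $g=f+h$ unnecessary singularities. To control both functions, we first divide the singularities of $f$ between two summands.

**Lemma 4.1.** *Let $f$ be a definable Lipschitz function with compact support. Let $\alpha,\beta\ge0$ be definable u.s.c. functions with $\omega_f\le\alpha+\beta$. Then $f=p-q$, where $p,q$ are definable Lipschitz functions with compact support, $\omega_p\le C\alpha$ and $\omega_q\le C\beta$.*

*Proof.* Let $F=\operatorname{cl}\{\omega_f>0\}$. If $F$ is empty, take $p=f$. Otherwise we use induction on $d=\dim F<n$.

Let $\xi$ be a definable selection of $\partial f$. Partition $F$ according to its tangent planes and take cell decompositions. This gives a closed definable $F'\subset F$ with $\dim F'<d$, such that $F\setminus F'$ is a finite disjoint union of relatively open definable sets $M$ of the following kind:

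- after a permutation of coordinates, $M$ is the graph of a $C^1$ map $\phi:D\to R^{n-d}$ with bounded derivative, where $D\subseteq R^d$ is open;
- the restrictions of $f$, $\xi$ and $\omega_f$ to $M$ are $C^1$;
- either $\alpha\ge\beta$ on $M$, or $\beta\ge\alpha$ on $M$.

Fix $M$, write $z=(x,y)\in R^d\times R^{n-d}$, and let $\xi_y$ be the $y$-part of $\xi$. On $D\times R^{n-d}$ put
$$T(x,y)=f(x,\phi(x))+\langle\xi_y(x,\phi(x)),\,y-\phi(x)\rangle.$$
For $z\in M$, the set $\partial(f-T)(z)$ has diameter $\omega_f(z)$ and contains a vector with zero $y$-part. Since $f=T$ on $M$, it also contains, for each tangent vector of $M$, a vector orthogonal to it. Hence all its elements have norm at most $C\omega_f(z)$.

Consequently $M$ has a definable open neighborhood, disjoint from $F\setminus M$, on which the elements of $\partial(f-T)$ have norm less than
$$k(x):=C\omega_f(x,\phi(x))+\min\{1,\operatorname{dist}(x,R^d\setminus D)\}.$$
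This neighborhood contains a tube $\{x\in D,\ |y-\phi(x)|\le\epsilon(x)\}$, where $\epsilon$ is a definable $C^1$ function on $R^d$ that is positive on $D$, zero elsewhere, and satisfies $|\nabla\epsilon|\le1$. To obtain $\epsilon$, take a nonnegative definable $C^1$ function vanishing exactly off $D$ and compose it with a sufficiently small definable $C^1$ function of one variable, see [8, Appendix C].

Let $\chi$ be a semialgebraic $C^1$ function equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Put
$$f_M=\chi\big(|y-\phi(x)|^2/\epsilon(x)^2\big)(f-T)$$
in the tube, and $f_M=0$ elsewhere. In the tube $|f-T|\le\epsilon k$, so $|\nabla f_M|\le Ck$ almost everywhere. Thus $f_M$ is Lipschitz. It is $C^1$ off $\operatorname{cl}M$, and $f-f_M$ is $C^1$ near $M$. For $z\in\operatorname{cl}M\setminus M$,
$$\omega_{f_M}(z)\le C\limsup_{M\ni z'\to z}\omega_f(z').$$

If $\alpha\ge\beta$ on $M$, then $\omega_f\le2\alpha$ on $M$, and upper semi-continuity gives $\omega_{f_M}\le C\alpha$ everywhere. In the other case $\omega_{f_M}\le C\beta$. We include $f_M$ in $p$ or in $-q$ accordingly.

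The remainder $f_1=f-\sum_Mf_M$ is $C^1$ off $F'$ and satisfies $\omega_{f_1}\le C(\alpha+\beta)$. The induction hypothesis applies to it. □

**Theorem 4.1.** *Let $f:R^n\to R$ be locally Lipschitz and tame. There are convex functions $g,h:R^n\to R$ with $f=g-h$ such that on each compact set, for some constant $C$,*
$$\nu_{-f}\le\operatorname{diam}\partial g\le C\nu_{-f}^{1/(4n)},\qquad \nu_f\le\operatorname{diam}\partial h\le C\nu_f^{1/(4n)}.\tag{4.1}$$
*In particular, let $f=g_1-h_1$ be any d.c. decomposition near a point $x$. If $g_1$ is differentiable at $x$, so is $g$. If $h_1$ is differentiable at $x$, so is $h$.*

*Proof.* By Lemma 2.1(4), only the upper bounds need proof.

Suppose first that $f$ has compact support. By Lemma 2.1(2), Lemma 4.1 applies with $\alpha=\nu_{-f}$ and $\beta=\nu_f$. It gives $f=p-q$ with $\omega_p\le C\nu_{-f}$ and $\omega_q\le C\nu_f$. We have
$$\nu_p\le\min\{\omega_p,\ \nu_f+\omega_q\},\qquad \nu_q\le\min\{\omega_q,\ \nu_{-f}+\omega_p\},$$
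so both are at most $C\min\{\nu_f,\nu_{-f}\}$. Let $k$ be the sum of the convex functions given by Theorem 3.1 for $p$ and for $q$. Then $g=p+k$ and $h=q+k$ are convex. They satisfy (4.1), since $\nu_f$ and $\nu_{-f}$ are bounded.

In general, take a locally finite partition of unity $\{\chi_i\}$ by compactly supported semialgebraic $C^1$ functions, and decompose $\chi_if=g_i-h_i$ as above. Choose smooth $\zeta_i\ge0$, equal to $1$ on the support of $\chi_i$, with compact and locally finite supports.

The functions $\sum\zeta_ig_i$ and $\sum\zeta_ih_i$ have difference $f$. By the product rule, their distributional Hessians are bounded below on each ball. Adding to both one $C^2$ function with sufficiently fast growing Hessian makes them convex. The bounds (4.1) follow from Lemma 2.1(1) and (3). □

**Theorem 4.2.** *For a tame function $f:R^n\to R$ the following are equivalent:*

1. *$f$ is lower-$C^1$;*
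2. *$f$ is the sum of a convex function and a $C^1$ function;*
3. *$f+h$ is convex for some convex $C^1$ function $h$.*

*If $f$ is semialgebraic, $\nabla h$ in (3) can be taken locally Hölder continuous. Moreover, every tame $C^1$ function on $R^n$ is a difference of two convex $C^1$ functions.*

*Proof.* Each condition makes $f$ locally Lipschitz. Clearly (3) implies (2). Condition (2) gives $\nu_f\equiv0$, which is (1) by Spingarn's theorem. If $\nu_f\equiv0$, then (3) follows from (4.1). For the Hölder statement, apply Theorem 3.1 directly to each $\chi_if$ in the preceding proof. If $f$ is $C^1$, then so is $f+h$. □

**Example 4.1.** For $n\ge4$, the exponent in (4.1) cannot exceed $1/2$. Consider the semialgebraic function
$$f(a,b,s,t)=\max_{|\alpha|\le1}\{\alpha b-t|a-\alpha s|\}$$
and the points $x_t=(0,0,0,t)$, $0<t<1$. Near $x_t$, each function under the maximum is linear up to a $2t$-Lipschitz term. Hence $f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle-4t|z-y|$ there, and $\nu_f(x_t)\le8t$.

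Let $h$ and $f+h$ be convex, and let $\delta>\omega_h(x_t)$. Fix $t$ and a small $s>0$. On the rectangle $Q=\{|a|<s,\ |b|<ts\}$ one has $f=ab/s$. The second derivatives of $h$ on $Q$, taken as measures, satisfy $h_{aa}(Q)\le2\delta ts$ and $h_{bb}(Q)\le2\delta s$. For $v=(1,-\sqrt t)$ we get
$$8t^{3/2}s=-f_{vv}(Q)\le h_{vv}(Q)\le2h_{aa}(Q)+2t\,h_{bb}(Q)\le8\delta ts.$$
Thus $\operatorname{diam}\partial h(x_t)\ge\sqrt t$ for every d.c. decomposition.

## 5. On the Upper Semi-Continuity of the Demyanov Sum

For a compact convex set $X$, let $G_d(X)$ be its max-face in the direction $d$. The quasi-difference of two such sets is
$$X\ddot-Y=\operatorname{clco}\bigcup_{d\ne0}\big(G_d(X)-G_d(Y)\big).$$
The Demyanov difference $X\dot-Y$ is defined in the same way, using only those $d$ for which both faces are points.

A d.c. decomposition $f=g-h$ gives the u.s.c. quasidifferential $[\partial g,-\partial h]$. Its Demyanov sum $\partial^+f=\partial g\dot-\partial h$ does not depend on the decomposition. For this quasidifferential, the test of Xia et al [18, Theorem 3.1] reads
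$$\partial g(x)\dot-\partial h(x)=\partial g(x)\ddot-\partial h(x).\tag{5.1}$$

We use the following fact, see Rockafellar [14, Theorem 24.6]. If $g$ is convex, $x_k\to x$ and $(x_k-x)/|x_k-x|\to d$, then
$$\text{every cluster point of }v_k\in\partial g(x_k)\text{ lies in }G_d(\partial g(x)).\tag{5.2}$$
It yields the second of the known inclusions $\partial^+f\subseteq\partial f\subseteq\partial g\ddot-\partial h$, see [6]. Since $\partial f$ is u.s.c., (5.1) does imply that $\partial^+f$ is u.s.c. at $x$.

**Remark 5.1.** The test is stated in [18] for an arbitrary u.s.c. quasidifferential, but some restriction is necessary. Let $f(x,y)=\min\{|y|,x^2\}$, so that $f'(0;\cdot)=0$. Take the quasidifferential of a d.c. decomposition, and replace it at the origin by two copies of a large closed ball centered at $0$. It remains u.s.c., and both sums equal $\{0\}$ at the origin. Yet $\partial^+f=\{(0,1)\}$ where $0<y<x^2$.

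**Theorem 5.1.** *Let $f$ be locally Lipschitz and tame, and subdifferentiable at $x$, i.e., $f'(x;\cdot)$ is convex. The following are equivalent:*

1. *some d.c. decomposition of $f$ near $x$ satisfies (5.1);*
2. *$\nu_f(x)=0$;*
3. *the decomposition of Theorem 4.1 satisfies (5.1).*

*Proof.* If (2) holds, the set $\partial h(x)$ in Theorem 4.1 is a point, and both sides of (5.1) equal $\partial g(x)-\nabla h(x)$. So (2) implies (3), which implies (1).

Assume (1), and let $x=0$. If $f'(0;\cdot)$ is the support function of $S$, then $\partial g(0)=S+\partial h(0)$ and $\partial^+f(0)=S$. By (5.1), for $d\ne0$,
$$G_d(S)+G_d(\partial h(0))-G_d(\partial h(0))\subseteq S.$$
The left side lies in the supporting hyperplane of $S$, hence in $G_d(S)$. Since $G_d(S)$ is compact, $G_d(\partial h(0))$ is a point.

Take distinct nonzero $y_k,z_k\to0$ at which $g$ and $h$ are differentiable. Passing to a subsequence, let the directions of $y_k$, $z_k$ and $z_k-y_k$ tend to $d$, $d'$ and $e$, and let $\nabla f(y_k)\to s$ and $\nabla f(z_k)\to s'$. By (5.2), $s\in G_d(S)$ and $s'\in G_{d'}(S)$. It suffices to show that $\langle s'-s,e\rangle\ge0$.

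*Case 1.* If $d=d'$, then $\nabla h(z_k)-\nabla h(y_k)\to0$ by (5.2), and the monotonicity of $\nabla g$ gives the inequality.

*Case 2.* If $d\ne d'$, then $|y_k|+|z_k|\le C|z_k-y_k|$ for large $k$. So $e=t'd'-td$ with $t,t'\ge0$, and
$$\langle s'-s,e\rangle=t'\langle s'-s,d'\rangle+t\langle s-s',d\rangle\ge0.$$
This proves (2). □

Thus a locally Lipschitz, tame and everywhere subdifferentiable function passes the test at all points, for some d.c. decomposition, if and only if it is the sum of a convex function and a $C^1$ function.

## 6. Fritz John and KKT Conditions in Convex Form

Consider the problem
$$\text{(P)}\qquad\text{minimize }f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i=1,\dots,m,\quad c_j(x)=0,\ j=1,\dots,p.$$
For $t=(\lambda,\mu)\in R_+^{m+1}\times R^p$, let $L_t=\sum_{i=0}^m\lambda_if_i+\sum_{j=1}^p\mu_jc_j$. Convexity relative to a reference function is used as an assumption in Bregman methods, see Bauschke et al [3]. For tame data, the existence of such a function can now be characterized.

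**Theorem 6.1.** *Let the data of (P) be tame functions on $R^n$. The following are equivalent:*

1. *every $f_i$ is lower-$C^1$ and every $c_j$ is $C^1$;*
2. *there is a convex $C^1$ function $k$ such that $L_t+\|t\|_1k$ is convex for all $t$.*

*In this case the Demyanov sums of the data are u.s.c. Moreover, for any $\bar x$ and $t$, the inclusion*
$$0\in\sum_{i=0}^m\lambda_i\partial^+f_i(\bar x)+\sum_{j=1}^p\mu_j\partial^+c_j(\bar x)\tag{6.1}$$
*holds if and only if $\bar x$ minimizes over $R^n$ the convex function*
$$L_t(x)+\|t\|_1\big(k(x)-k(\bar x)-\langle\nabla k(\bar x),x-\bar x\rangle\big).\tag{6.2}$$

*Proof.* Under (1), let $k$ be the sum of the functions given by Theorem 4.2(3) for all $f_i$ and $\pm c_j$. This proves (2). Conversely, (2) gives $\nu_{f_i}\equiv0$ and $\nu_{\pm c_j}\equiv0$, and (1) follows from Spingarn's theorem and Lemma 2.1.

In this case $\partial^+f_i=\partial(f_i+k)-\nabla k=\partial f_i$ and $\partial^+c_j=\{\nabla c_j\}$, and these mappings are u.s.c. By the convex sum rule, the right side of (6.1) is the subdifferential of (6.2) at $\bar x$. □

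Under these conditions, Clarke's multiplier rule [5, Theorem 6.1.1] shows that every local minimizer $\bar x$ of (P) is a global minimizer of (6.2), for some $t\ne0$ with $\lambda_if_i(\bar x)=0$, $i=1,\dots,m$. The KKT case is $\lambda_0=1$. One function $k$ serves for all points and all multipliers.
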